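# The High-Frequency Limit of the Stationary Kyle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit of the stationary linear equilibria of the Kyle model of Vodret, Mastromatteo, Tóth and Benzaquen when fundamentals become slow compared with trading. The Gaussian noise trades may have short memory, or long memory with correlation exponent $\gamma\in(0,1)$, within classes that contain ARMA and ARFIMA flows. The price becomes diffusive. The normalized propagator converges to a kernel that depends only on the noise trades and is determined by an extremal problem for bounded analytic functions. This kernel is the classical propagator of the noise flow if and only if the latter is free of price manipulation. In either case, long memory makes impact, measured by execution costs, decay with exponent $(1-\gamma)/2$ on all intermediate scales.

We also identify the limiting price. With short memory, the market becomes strong-form efficient exactly when the impulse response of the insider's valuation is positive definite up to sign. Otherwise the price is strictly more volatile than that valuation at short lags. With long memory, the market never becomes strong-form efficient.

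**Keywords:** Market microstructure, price impact, long memory, Hardy spaces.

## 1 Introduction

Signed order flow is highly persistent, with an autocovariance function (ACF) that decays like $\tau^{-\gamma}$, $\gamma<1$. Prices are nevertheless close to random walks [4, 5]. The propagator model reconciles these facts by writing the price as a filter of the excess demand,
$$p_t=\sum_{k\ge0}G_k\,q_{t-k},\tag{1}$$
and tuning the kernel to $G_k\propto k^{-(1-\gamma)/2}$ [4]. It does not explain why strategic traders would produce this kernel.

Vodret, Mastromatteo, Tóth and Benzaquen [1] proposed a stationary version of Kyle's model [3] as an explanation. They argued that its equilibrium reduces to the propagator model when fundamentals are slow. The argument, developed further in [2], rests on two properties observed numerically and checked in special Markovian cases:

- **Camouflage.** Apart from lag zero, the ACF of the excess demand is proportional to that of the noise trades.
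- **Price efficiency.** The ACF of the price is proportional to that of the insider's valuation.

The extension to non-integrable order flow correlations, which is the empirically relevant case, was left as an expectation.

This paper computes the limit without assuming either property. Both turn out to be false in general, and in the limit camouflage is equivalent to a positivity condition, as is price efficiency under short memory. Price diffusion and the exponent $(1-\gamma)/2$ survive their failure. Long memory also has a consequence for price discovery. Chau and Vayanos [7] found that a stationary market with a monopolistic insider becomes strong-form efficient as trading becomes continuous. We show that long-memory noise trades, in the class defined below, always prevent this in the present model.

Section 2 fixes notations and Section 3 describes the model. Section 4 states the results. Section 5 compares them with existing models, Section 6 solves some cases explicitly, and Section 7 concludes. The proofs are in Appendices A–D.

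## 2 Notations

A real sequence $(X_k)_{k\ge0}$ is identified with $X(z)=\sum X_kz^k$, and $\mathsf L$ is the lag operator. Square-summable sequences form the Hardy space $H^2$, with $\langle X,Y\rangle=\int X\bar Y$. An integral with no measure shown is an average over the unit circle. The projection on nonnegative powers of $z$ is $[\,\cdot\,]_+$. We use the basic theory of inner and outer functions [16].

Let $\mathcal S$ be the set of real power series bounded by $1$ in the unit disc, and let
$$\mathcal B=\{(a,c)\in\mathcal S^2:|a|^2+|c|^2\le1\}.$$
Both sets are compact for locally uniform convergence. For bounded analytic $b$, put
$$\Pi_bX=[\bar bX]_+,\qquad \mathsf B=\Pi_z .$$
Thus $\Pi_b$ is the adjoint of multiplication by $b$, and $\mathsf B$ is the backward shift. These operators commute, and $\Pi_b(1-xz)^{-1}=b(x)(1-xz)^{-1}$ for $0\le x<1$. Hence $b_n\to b$ in $\mathcal S$ implies $\Pi_{b_n}X\to\Pi_bX$ in norm.

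Bold letters denote the corresponding objects on the half-plane $\operatorname{Re}s>0$, and a hat denotes the Laplace transform. For $f\in L^2(0,\infty)$ and $\mathbf a\in\boldsymbol{\mathcal S}$, define $f_{\mathbf a}$ by $\hat f_{\mathbf a}=\Pi_{\mathbf a}\hat f$.

An analytic function with nonnegative real part is called *positive real*. It is outer unless it vanishes identically. A kernel $G$ is positive real exactly when every finite trading schedule $h$ has nonnegative cost $\sum_{s\le t}G_{t-s}h_sh_t$. We then call it *manipulation-free* (compare [11, 12]).

Constants $K$ do not depend on the timescale $T$ introduced below.

## 3 The market model

### 3.1 Setup

Let $\epsilon$ and $\eta$ be independent standard Gaussian white noises.

**Noise trader.** His orders have the Wold representation $q^{\rm NT}=N(\mathsf L)\eta$, with $N\in H^2$ outer and $N_0>0$.

**Informed trader.** At time $t$ he knows the dividends and noise trades up to $t-1$. His valuation, the expected sum of future dividends, is $v=V(\mathsf L)\epsilon$ with $0\ne V\in H^2$. If the dividends have Wold representation $\mu_{t-1}=\sum_j\psi_j\epsilon_{t-j}$, then $V_k=\sum_{j>k}\psi_j$. A stationary linear strategy produces the excess demand
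$$q=q^{\rm IT}+q^{\rm NT}=A(\mathsf L)\epsilon+C(\mathsf L)\eta+\xi,\qquad A,C\in H^2,\quad C_0=N_0 .$$
The constraint on $C_0$ says that he does not see the current noise trade. The process $\xi$ is an optional independent Gaussian randomization with spectral density $r\ge0$. The strategies of [1] have $r=0$.

**Market maker.** Write the Wold representation of the excess demand as $q=Q(\mathsf L)\zeta$. Then $Q$ is outer, $Q_0>0$ and $|Q|^2=|A|^2+|C|^2+r$. The pair $(a,c)=(A/Q,C/Q)$ lies in $\mathcal B$. The competitive price $\mathbb E[v_t\mid q_s,\ s\le t]$ equals $P(\mathsf L)\zeta_t$, where $P=\Pi_aV$.

An *equilibrium* consists of a manipulation-free kernel $G$ and a strategy with two properties. First, (1) is the competitive price, that is, $GQ=P$. Second, given $G$, the strategy maximizes the expected profit per period,
$$\mathbb E[q_t^{\rm IT}(v_t-p_t)]=\langle A,V-GA\rangle-\langle C-N,GC\rangle-\int r\operatorname{Re}G,\tag{2}$$
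among the strategies that give a price of finite variance.

This is the frequency-domain formulation of [6], without discounting. For summable $G$, optimality itself forces $G$ to be manipulation-free. The first-order condition is then $\mathbb E[v_t-p_t-\sum_kG_kq^{\rm IT}_{t+k}\mid\mathcal I_t^{\rm IT}]=0$, as for the insider of [1].

Equilibria exist (Lemma 2). We do not use uniqueness: the theorems hold for every choice of equilibria, randomized or not.

### 3.2 Slow fundamentals and order flow memory

We fix $N$ and let $V=V^T$ depend on a timescale $T\to\infty$.

**(SF) Slow fundamentals.** The step functions $\sqrt T\,V_{\lfloor Tt\rfloor}$ converge in $L^2(0,\infty)$ to some $f\neq0$, and $\|V-\mathsf BV\|\le K/T$.

Then $f'\in L^2$. Conversely, $V_k=T^{-1/2}f(k/T)$ satisfies (SF) whenever $f\ne0$ and $f,f'\in L^2$. Markovian dividends give $f(t)=e^{-t}$. The one-step volatility of $v$ is $(|f(0)|+o(1))/\sqrt T$.

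The noise trades satisfy one of two conditions.

**(SM) Short memory.** $\sum k^{1+\delta}N_k^2<\infty$ for some $\delta>0$.

**(LM) Long memory.** We have
$$N_k=\int_{[0,1)}x^k\,\nu(dx)+D_k,\qquad \int x^k\,\nu(dx)\sim\frac{\kappa\,k^{\beta-1}}{\Gamma(\beta)},\qquad \beta=\frac{1-\gamma}2,$$
where $\nu$ is a finite positive measure, $\kappa>0$, $0<\gamma<1$, and $\sum k^{1+\delta}D_k^2<\infty$ for some $\delta>0$.

Under (LM) the spectral density of the noise trades is asymptotic to $\kappa^2|\theta|^{\gamma-1}$ at low frequency. This is the spectral form of an ACF decaying like $\tau^{-\gamma}$. The remainder $D$ may have any sign and size.

ARMA flows satisfy (SM). ARFIMA flows $N=(1-z)^{-\beta}\varphi(z)$, where $\varphi$ is an ARMA kernel with $\varphi(1)>0$, satisfy (LM). Under (SM) we set $\nu=0$, $D=N$ and $\beta=0$.

## 4 The high-frequency equilibrium

Throughout this section we assume (SF) and either (SM) or (LM), and choose any equilibrium for each $T$.

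### 4.1 Price

We call the market *strong-form efficient in the limit* if $\mathbb E(v_t-p_t)^2\to0$.

**Theorem 1.** *The rescaled price kernels $\sqrt T\,P_{\lfloor Tt\rfloor}$ converge in $L^2$ to a function $g=f_{\mathbf a}$ with $\sigma:=g(0)>0$. The price is diffusive below the timescale $T$:*
$$\mathbb E(p_t-p_0)^2\sim\sigma^2t/T\qquad\text{whenever } t\ge1,\ t/T\to0 .$$

*(i) Under (SM), $\mathbf a$ is the unique maximizer in*
$$\sigma=\max_{\mathbf a\in\boldsymbol{\mathcal S}}f_{\mathbf a}(0).\tag{3}$$
*In particular $\sigma\ge|f(0)|$. The following are equivalent:*

- *(a) $\sigma=|f(0)|$;*
- *(b) $\hat f$ or $-\hat f$ is positive real, that is, $f(|t|)$ is positive definite up to sign;*
- *(c) the market is strong-form efficient in the limit;*
- *(d) the limiting ACFs of $p$ and $v$ on the timescale $T$ are proportional.*

*(ii) Under (LM), the functional*
$$\Phi(\mathbf a,\mathbf c)=\frac{\sin\pi\beta}{\pi}\int_0^\infty\hat f_{\mathbf a}(y)\,\mathbf c(y)\,y^{-\beta}\,dy\tag{4}$$
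*has exactly one maximizer on $\boldsymbol{\mathcal B}$ with $\hat f_{\mathbf a}\ge0$ on $(0,\infty)$, and this maximizer gives $g$. Thus $g$ depends only on $f$ and $\gamma$. The market is not strong-form efficient in the limit. The noise trader's expected loss per period is asymptotic to $\kappa\,T^{\beta-1/2}\max\Phi$.*

With short memory, the equilibrium therefore releases information in the way that maximizes short-term volatility. With long memory, the noise trader's loss exceeds the one-step volatility by a factor of order $T^{(1-\gamma)/2}$.

### 4.2 Propagator and excess demand

The classical propagator of the noise flow is the kernel that turns it into a random walk,
$$G^{\rm cl}=\frac1{(1-z)N}.$$
To describe the actual limit, define
$$w_X=\frac{2\operatorname{Re}[(1-z)X]}{|1-z|^2},\qquad \mathcal E_\lambda(J)=\int(w_N+\lambda)\operatorname{Re}(1-J)\quad(J\in\mathcal S,\ \lambda\in\mathbb R).\tag{5}$$
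Appendix C shows that $\mathcal E_\lambda$ is well defined, with values in $(-\infty,\infty]$.

**Theorem 2.** *There is exactly one pair $(\lambda^\infty,c^\infty)\in\mathbb R\times\mathcal S$ such that*
$$c^\infty\text{ minimizes }\mathcal E_{\lambda^\infty}\quad\text{and}\quad c^\infty_0\,Q^\infty_0=N_0,\qquad\text{where }Q^\infty:=\Pi_{c^\infty}(N+\lambda^\infty).\tag{6}$$
*As $T\to\infty$, $Q\to Q^\infty$ in $H^2$, and for every lag $k$,*
$$\sqrt T\,G_k\to\sigma\,G^\infty_k,\qquad G^\infty=\frac1{(1-z)Q^\infty}.$$
*The kernel $G^\infty$ is manipulation-free and does not depend on the fundamentals. The following are equivalent:*

- *(a) $G^{\rm cl}$ is manipulation-free;*
- *(b) $G^\infty=G^{\rm cl}$;*
- *(c) the limiting ACF of $q$ is proportional to that of $q^{\rm NT}$;*
- *(d) $\operatorname{Var}(q_t^{\rm IT})\to0$.*

When (a) fails, the insider keeps a non-vanishing share of the volume and reshapes the order flow until its propagator is manipulation-free.

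### 4.3 Decay of impact

The impact cost of buying one share at each of $t$ consecutive dates is
$$\mathcal C_T(t)=\sum_{k<t}(t-k)G_k .$$
Under (SM), set $\kappa=Q^\infty(1)$, which is positive.

**Theorem 3.** *Whenever $t\to\infty$ and $t/T\to0$,*
$$\mathcal C_T(t)\sim\frac{\sigma}{\kappa\sqrt T}\,\frac{t^{2-\beta}}{\Gamma(3-\beta)}.\tag{7}$$
*If (LM) holds with $D=0$, then moreover $G^\infty=G^{\rm cl}$ and $G_k^\infty\sim k^{-\beta}/(\kappa\,\Gamma(1-\beta))$.*

Under (LM), (7) is the cost generated by a kernel decaying like $k^{-(1-\gamma)/2}$. Under (SM), it is the cost of a permanent impact $\sigma/(\kappa\sqrt T)$. Some averaging over lags is necessary in general, as Section 6 shows.

## 5 Relation with existing models

### 5.1 Kyle models

Bernhardt, Seiler and Taub [6] solved a stationary Kyle model with autoregressive values in the frequency domain. Chau and Vayanos [7] obtained strong-form efficiency in a related model with Markovian fundamentals and uncorrelated noise trades. Theorem 1 gives the exact range of that phenomenon in our setting: it requires short memory and a positive definite $\pm f(|t|)$. Biagini, Hu, Meyer-Brandis and Øksendal [8] considered fractional Brownian noise on a finite horizon and derived an equation for the insider's trading intensity.

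Our proofs start from the fact that the equilibrium maximizes a covariance between two conditional expectations (Lemma 1). For one period, with an insider who observes the noise trade, this idea goes back to Rochet and Vila [9] and was developed by Kramkov and Xu [10].

### 5.2 Propagator models

The relation $\beta=(1-\gamma)/2$ is due to Bouchaud, Gefen, Potters and Wyart [4], who imposed diffusion on a given flow. Jusselin and Rosenbaum [13] derived power-law impact from no-arbitrage conditions, also for a flow that is not chosen strategically. The recent equilibrium models of Bonart [14] and of Leclère and Rosenbaum [15] take a primitive impact law as an input. Here the impact law and the total flow are both endogenous.

That fundamentals should affect high-frequency impact only through its amplitude was proposed in [1, 2]. Theorem 2 proves this and shows when the shape proposed there must be replaced.

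## 6 Solvable cases

**Markovian market.** Take $f=e^{-t}$ and $N=1/(1-\alpha z)$ with $0\le\alpha<1$. Both positivity conditions hold. Hence $\sigma=1$, $G_0^\infty=1$, and $G_k^\infty=1-\alpha$ for $k\ge1$. For $\alpha=0$ this agrees with the limit of the closed-form solution in [1].

If the noise instead satisfies (LM), then $g=\mathbf a(1)e^{-t}$. The price reveals a fraction $\mathbf a(1)^2<1$ of the variance of $v$, and this fraction depends only on $\gamma$.

**Overshooting valuation.** Take $f=(1-2t)e^{-t}$ and short-memory noise. Then $f_{\mathbf a}(0)=\mathbf a(1)+2\mathbf a'(1)$. The Schwarz–Pick inequality gives $2|\mathbf a'(1)|\le1-\mathbf a(1)^2$. The maximum in (3) is therefore $5/4$, attained at $\mathbf a=(3s-1)/(3s+1)$, and
$$g=(5/4-t)e^{-t}.$$
At short lags the price is $25\%$ more volatile than the valuation, although its total variance is only $13/16$ as large. The price efficiency property fails for all large $T$.

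**Anticorrelated flow.** Take $N=1-\vartheta z$ with $0\le\vartheta\le1$. Then $w_N=1-\vartheta-2\vartheta\cos\theta$ at $z=e^{i\theta}$, so $G^\infty=G^{\rm cl}$ exactly when $\vartheta\le1/3$. For $\vartheta>1/3$, let $u\in(0,1)$ solve $\vartheta(u+u^2+u^3)=1$. Using $|J_1|\le1-J_0^2$, one checks that (6) is solved by
$$c^\infty=\frac{u-z}{1-uz},\qquad\lambda^\infty=\vartheta(1+2u)-1,\qquad Q^\infty=\frac1u-\vartheta uz .$$

**Flow with an echo.** Take $N=1+z^m/2$. By (C.1),
$$Q^\infty(1)=\max_{J\in\mathcal S}\Big[(1+\lambda^\infty)J_0+\tfrac12(J_0+\dots+J_m)\Big].$$
Landau's theorem states that $\max_{\mathcal S}(J_0+\dots+J_m)\sim\pi^{-1}\log m$ [16, Ch. 8]. Since $\lambda^\infty$ is bounded by (A.3), we get $Q^\infty(1)\sim(2\pi)^{-1}\log m$. Permanent impact is thus smaller than its classical value by a factor of order $\log m$.

Camouflage, even with a correction at lag zero, would confine the ACF of $q$ to the lags $0,\pm m$. By (A.3) this would give $Q^\infty(1)^2\le3\|Q^\infty\|^2\le60$. It therefore fails for large $m$ and all large $T$.

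**Oscillating impact.** For $N=(1+z)(1-z)^{-\beta}$, the function $(1-z)N$ is positive real. So $G^\infty=G^{\rm cl}$, which has a pole at $z=-1$. Its coefficients do not tend to zero, although (7) holds.

## 7 Conclusion

For the classes of noise considered here, the stationary Kyle model yields diffusive prices and, under long memory, the impact exponent $(1-\gamma)/2$ without any tuning. The short-lag shape of the propagator and the information content of the price are given by the extremal problems (3), (4) and (6).

The results concern stationary linear equilibria with Gaussian inputs. Nonlinear equilibria, and limits in which the noise trades slow down together with the fundamentals, are not covered. We also have no closed form for the maximizer of (4).

## A The equilibrium at fixed $T$

### A.1 A variational inequality

In equilibrium $G\ne0$, since otherwise (2) is unbounded. So $G$ and $P=GQ$ are outer and positive on $[0,1)$. On the circle, put
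$$S=2\operatorname{Re}G,\qquad W=S|Q|^2=2\operatorname{Re}(P\bar Q)\ge0 .$$

**Lemma 1.** *Every equilibrium admits $\lambda\in\mathbb R$ such that, with $M=N+\lambda$ and for all bounded real power series $\phi$,*
$$\langle V,Q\phi\rangle=\int Wa\bar\phi,\qquad\langle M,P\phi\rangle=\int Wc\bar\phi,\qquad W(1-|a|^2-|c|^2)=0,\tag{A.1}$$
$$Q=\Pi_cM,\qquad M=\big[(Q+\bar QP/\bar P)\,c\big]_+,\tag{A.2}$$
$$\|Q\|\le4\|N\|,\qquad|\lambda|\le9\|N\|.\tag{A.3}$$
*Moreover, $F(a',c'):=\langle\Pi_{a'}V,\Pi_{c'}M\rangle$ satisfies*
$$F(a,c)-F(a',c')\ge\tfrac12\int W\,|ac'-a'c|^2\qquad\text{for all }(a',c')\in\mathcal B.\tag{A.4}$$

*Proof.* Let $\mathcal D=\{h\in H^2:Gh\in H^2\}$. The first-order conditions of the concave problem (2) are
$$Sr=0,\qquad\langle V,h\rangle=\int SA\bar h,\qquad\langle M,Gh\rangle=\int SC\bar h\qquad(h\in\mathcal D).\tag{A.5}$$
The last one is first obtained for $h_0=0$, with $N$ in place of $M$. Since $\langle1,Gh\rangle=G_0h_0$ and $G_0>0$, it extends to all of $\mathcal D$ for a suitable $\lambda$. Taking $h=Q\phi$ gives (A.1).

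Take $\phi=az^j$ and $\phi=cz^j$ in the first two identities of (A.1) and add:
$$\langle P,Qz^j\rangle+\langle\Pi_cM,Pz^j\rangle=\int W\bar z^j=\langle P,Qz^j\rangle+\langle Q,Pz^j\rangle .$$
As $P$ is outer, the $Pz^j$ span $H^2$, so $Q=\Pi_cM$. For the same reason (A.1) gives $M=[Wc/\bar P]_+$. This proves (A.2).

By (A.2), $\|M\|\le2\|Q\|$, so $|\lambda|\le2\|Q\|+\|N\|$. Also
$$\|Q\|^2=\langle M,C\rangle=\langle N,C\rangle+\lambda N_0\le3\|N\|\|Q\|+\|N\|^2 .$$
This gives (A.3).

Let $P'=\Pi_{a'}V$ and $Q'=\Pi_{c'}M$. We have $F(a,c)=\frac12\int W=\frac12\int S(|A|^2+|C|^2)$. Expanding the squares and using (A.5), for $h\in\mathcal D$,
$$\tfrac12\int S\big(|ha'-A|^2+|hc'-C|^2\big)\le F(a,c)-F(a',c')-\langle h-Q',P'-Gh\rangle .$$
Choose $h=(Q'+\tau P')/(1+\tau G)$ with $\tau>0$. Then $h\in\mathcal D$ and $h-Q'=\tau(P'-Gh)$, so the last inner product is nonnegative. Letting $\tau\to0$, Fatou's lemma gives
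$$\tfrac12\int S\big(|Q'a'-A|^2+|Q'c'-C|^2\big)\le F(a,c)-F(a',c').\tag{A.6}$$
Since $Q(ac'-a'c)=(A-Q'a')c'-(C-Q'c')a'$, the Cauchy–Schwarz inequality yields (A.4). ∎

### A.2 Existence

We use the following duality theorem. Let $k^0\in L^1$ take values in $\mathbb C^n$. The maximum of $\operatorname{Re}\int k^0\cdot\bar\phi$ over analytic $\phi$ with $|\phi|\le1$ equals the minimum of $\int|k|$ over all $k$ having the same Fourier coefficients of nonnegative index as $k^0$. Both are attained. If the value is nonzero, the maximizer is unique and $k=|k|\phi$. See [16, Ch. 8] for $n=1$. The proof, by the Hahn–Banach and F. and M. Riesz theorems, is the same for $n=2$.

**Lemma 2.** *An equilibrium exists.*

*Proof.* Fix $0\ne M\in H^2$. By compactness $F$ has a maximizer $(a,c)\in\mathcal B$. The maximum is positive: the pairs $(z^i,\pm z^j)/\sqrt2$ are admissible, and $\langle\mathsf B^iV,\mathsf B^jM\rangle-\langle\mathsf B^{i+1}V,\mathsf B^{j+1}M\rangle=V_iM_j$.

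Put $P=\Pi_aV$ and $Q=\Pi_cM$. As $\mathcal B$ is convex, $(a,c)$ also maximizes the derivative $(a',c')\mapsto\langle V,Qa'\rangle+\langle M,Pc'\rangle$. Duality gives (A.1) with some weight $|k|$ in place of $W$. Testing with $az^j$ and $cz^j$ as above shows that $|k|=2\operatorname{Re}(P\bar Q)$. Hence $|P-Q|\le|P+Q|$ on the circle.

Let $I$ be the inner factor of $P+Q$. Replacing $(a,c)$ by $(aI,cI)$ preserves $\|P+Q\|$ and does not increase $\|P-Q\|$, so it gives another maximizer. We may thus assume that $P+Q$ is outer and positive at $0$. Then $(P-Q)/(P+Q)\in\mathcal S$, so $G=P/Q$ is positive real and $Q=(P+Q)/(1+G)$ is outer.

Set $A=Qa$, $C=Qc$ and $r=|Q|^2(1-|a|^2-|c|^2)$. Since $P$ and $Q$ are outer, (A.1) gives $V=[Wa/\bar Q]_+$ and $M=[Wc/\bar P]_+$, and therefore (A.5). So we have an equilibrium as soon as $M=N+\lambda$ and $C_0=N_0$.

Inequality (A.6) holds here, and $S$ is positive on a set of positive measure. Hence $c'\,\Pi_{c'}M=C$ for every maximizer $(a',c')$. Thus $C_0$ is a function of $M$, and it is continuous by compactness. As $|C_0|\le\|M\|$, it extends continuously by $0$ at $M=0$. It satisfies $C_0(tM)=tC_0(M)$ for real $t$, and $C_0(1)=c_0^2>0$. So $C_0(N+\lambda)\to\pm\infty$ as $\lambda\to\pm\infty$, and the value $N_0$ is attained. ∎

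### A.3 Uniform estimates

Let $(a',c')\in\mathcal B$, $P'=\Pi_{a'}V$ and $Q'=\Pi_{c'}M$. By (SF), and since $P_k'^2\le2\|P'\|\,\|P'-\mathsf BP'\|$,
$$\|P'\|\le K,\qquad\|(1-z)P'-P'_0\|=\|P'-\mathsf BP'\|\le K/T,\qquad|P'_k|\le K/\sqrt T.\tag{A.7}$$
Also
$$Q'(z)=\int\frac{c'(x)}{1-xz}\,\nu(dx)+\Pi_{c'}(D+\lambda).\tag{A.8}$$
Because $\|\mathsf B^j\Pi_{c'}D\|\le\|\mathsf B^jD\|$ for all $j$, the last term has bounded norm in $\ell^2$ with weight $(1+k)^{1+\delta}$. It therefore stays in a fixed compact subset of $\ell^1$.

Under (LM), Karamata's Tauberian theorem [17, §1.7] gives
$$\nu([1-h,1))\sim\kappa\,\frac{\sin\pi\beta}{\pi}\,\frac{h^{1-\beta}}{1-\beta}\qquad(h\to0).\tag{A.9}$$
Since $|1-xz|\ge\max(1-x,|1-z|/2)$, it follows that $|Q'(z)|\le K|1-z|^{-\beta}$.

Finally, for $\ell\ge2$ and $\rho=1-1/\ell$, we use the complementary filters
$$\chi=\frac{1-\rho}{1-\rho z},\qquad\chi^\perp=\frac{\sqrt\rho\,(1-z)}{1-\rho z}.$$
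They satisfy $|\chi|^2+|\chi^\perp|^2=1$ on the circle.

## B Proof of Theorem 1

### B.1 Rescaling

Let $z_T(s)=(2T-s)/(2T+s)$. The map
$$U_TX(s)=T^{-1/2}(1+s/2T)^{-1}X(z_T(s))$$
is unitary onto the Hardy space of the half-plane, and $U_T\Pi_b=\Pi_{b\circ z_T}U_T$.

For a bounded family $X$ and fixed $s>0$, $U_TX(s)$ differs by $o(1)$ from the Laplace transform of $\sqrt T X_{\lfloor Tt\rfloor}$. Both rescalings preserve norms, so norm convergence of one is equivalent to that of the other. In particular $U_TV\to\hat f$. Hence, if $a'\circ z_T\to\mathbf a'$,
$$U_TP'\to\hat f_{\mathbf a'},\qquad\sqrt TP'_{\lfloor Tt\rfloor}\to f_{\mathbf a'}\ \text{in }L^2,\qquad\sqrt TP'_k\to f_{\mathbf a'}(0)\ \text{for fixed }k.\tag{B.1}$$
For the last limit, (A.7) bounds the derivatives of the linear interpolants in $L^2$, so they converge uniformly. This also shows that $f_{\mathbf a'}$ has a derivative in $L^2$.

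Pass to a subsequence along which
$$\lambda\to\lambda^\infty,\qquad c\to c^\infty,\qquad(a,c)\circ z_T\to(\mathbf a,\mathbf c).$$
Put $g=f_{\mathbf a}$, $M^\infty=N+\lambda^\infty$ and $Q^\infty=\Pi_{c^\infty}M^\infty$. Then $Q\to Q^\infty$ in $H^2$, and $c_0Q_0=N_0$ gives $Q_0^\infty\ge N_0$. Since $P>0$ on $[0,1)$, we have $g(0)\ge0$ and $\hat g\ge0$ on $(0,\infty)$. Also
$$\mathbb E(v_t-p_t)^2=\|V\|^2-\|P\|^2\to\|f\|^2-\|g\|^2 .$$

We show below that $g$ does not depend on the subsequence and that $g(0)>0$. Diffusion then follows from (A.7), which says that $p_t-p_{t-1}=P_0\zeta_t+O(1/T)$ in $L^2$.

### B.2 Short memory

If $a'\circ z_T\to\mathbf a'$ and $c'\to J$, then (A.7), (B.1) and compactness in $\ell^1$ give
$$\sqrt T\,F(a',c')\to f_{\mathbf a'}(0)\,(\Pi_JM^\infty)(1).$$
Every pair $(\mathbf a',J)\in\boldsymbol{\mathcal S}\times\mathcal S$ is reached from $\mathcal B$: take $a'=\chi\cdot(\mathbf a'\circ z_T^{-1})$ and $c'=\chi^\perp J$, with $\ell=\sqrt T$. So (A.4) yields
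$$g(0)\,Q^\infty(1)\ge\sup_{\mathbf a'}f_{\mathbf a'}(0)\cdot\sup_J(\Pi_JM^\infty)(1).$$
Both suprema are positive, as the choices $\mathbf a'=\pm e^{-ts}$ and $J=\pm z^j$ show. Each factor on the left therefore attains its supremum. This proves (3), $\sigma>0$ and $Q^\infty(1)>0$.

The operator $f\mapsto f_{\mathbf a}$ commutes with left translations, hence with differentiation. Integration by parts gives
$$f_{\mathbf a}(0)=\big\langle\widehat{f-f'},\ \mathbf a/(1+s)\big\rangle .$$
This functional has an integrable kernel, so its maximizer is unique by the duality theorem. Also $T^{-1/2}G(z_T(s))\to\hat g(s)/Q^\infty(1)$, so $\hat g$ is positive real.

It remains to prove the equivalences.

- If (a) holds, uniqueness gives $\mathbf a=\pm1$ and $g=\pm f$. Then (b) and (c) follow.
- If (c) holds, then $\|\Pi_{\mathbf a}\hat f\|=\|\hat f\|$. This forces $|\hat g|=|\hat f|$ on the imaginary axis, which gives (d).
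- If (d) holds, the proportionality constant is $\|g\|^2/\|f\|^2\le1$. The two ACFs have slopes $-\sigma^2/2$ and $-f(0)^2/2$ at $0^+$. So $\sigma\le|f(0)|$, which gives (a).
- Suppose (b) holds, say with $\hat f$ positive real. The continuous function $f(|t|)$ has nonnegative Fourier transform $2\operatorname{Re}\hat f$, which is therefore integrable. Hence $f_{\mathbf a}(0)=\frac1{2\pi}\int2\operatorname{Re}(\hat f)\,\bar{\mathbf a}\,d\omega\le f(0)$, which gives (a).

### B.3 Long memory

**i) The limit maximizes $\Phi$.** Let $\nu_T$ be the image of $\kappa^{-1}T^{1-\beta}\nu$ under $z_T^{-1}$. It is supported on $(0,2T]$. By (A.9), $\nu_T((0,y])\le Ky^{1-\beta}$, and $\nu_T$ converges vaguely to
$$\nu_\infty(dy)=\pi^{-1}\sin(\pi\beta)\,y^{-\beta}dy .$$
By (A.7), $T^{-1/2}|P'(z_T(y))|\le K\min(y^{-1/2},y^{-1})$ on this support. Since $0<\beta<1/2$, both tails of the integral are uniformly small. So (A.8) gives
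$$\kappa^{-1}T^{1/2-\beta}F(a',c')\to\Phi(\mathbf a',\mathbf c')\quad\text{whenever }(a',c')\circ z_T\to(\mathbf a',\mathbf c').\tag{B.2}$$
By (A.4), $(\mathbf a,\mathbf c)$ maximizes $\Phi$. The maximum is positive: test with $(1,\pm e^{-ts})/\sqrt2$ and use uniqueness of the Laplace transform.

The noise trader's loss is $\langle N,Pc\rangle=F(a,c)-\lambda P_0c_0$, so its asymptotics follow from (B.2).

In the same way, locally uniformly on $\{\operatorname{Re}s\ge0,\ s\neq0\}$,
$$\kappa^{-1}T^{-\beta}Q(z_T(s))\to\mathbf q(s):=\int\frac{\mathbf c(y)}{s+y}\,\nu_\infty(dy).\tag{B.3}$$
Note that $\int(s+y)^{-1}\nu_\infty(dy)=s^{-\beta}$.

**ii) The function $\mathbf c$ is outer.** As $\mathbf c\ne0$ and $|\mathbf c|^2\le1-|\mathbf a|^2$, there is an outer function $\mathbf c_o$, positive on $(0,\infty)$, with $|\mathbf c_o|^2=1-|\mathbf a|^2$ on the boundary. It dominates $|\mathbf c|$ in the half-plane. Since $\hat g\ge0$ on $(0,\infty)$ and $g\ne0$, maximality forces $\mathbf c=\mathbf c_o$. The same argument applies to any maximizer with $\hat f_{\mathbf a'}\ge0$.

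In particular $|\mathbf a|<1$ almost everywhere on the boundary. So $\|g\|<\|f\|$, and strong-form efficiency fails.

**iii) Uniqueness.** By (B.1) and (B.3), $\kappa^{-1}T^{-1/2-\beta}W(z_T(i\omega))$ converges in $L^1_{\rm loc}(\mathbb R\setminus\{0\})$ to $\mathbf w=2\operatorname{Re}(\hat g\,\bar{\mathbf q})\ge0$. Since $g,g'\in L^2$, we have $\int|\hat g(i\omega)||\omega|^{-\beta}d\omega<\infty$. Fubini's theorem then gives $\frac1{2\pi}\int\mathbf w\,d\omega=2\max\Phi>0$.

Let $(\mathbf a',\mathbf c')$ be a maximizer with $\hat f_{\mathbf a'}\ge0$, and apply (A.4) to $(\mathbf a',\mathbf c')\circ z_T^{-1}$. By (B.2) the left side is $o(T^{\beta-1/2})$. Bounded locally uniform convergence implies weak-* convergence of boundary values, so lower semicontinuity gives
$$\int\mathbf w\,|\mathbf a\mathbf c'-\mathbf a'\mathbf c|^2\,d\omega=0 .$$
Thus $\mathbf a\mathbf c'=\mathbf a'\mathbf c$ on a boundary set of positive measure, hence identically. By step ii), $|\mathbf c|=|\mathbf c'|$ on the boundary. Both functions are outer and positive on $(0,\infty)$, so they are equal, and then $\mathbf a=\mathbf a'$.

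**iv) The volatility is positive.** By (A.2), $|M(x)|\le2\int|Q|/|1-xz|$. Set $x=z_T(y)$ and $z=z_T(i\omega)$, and divide by $\kappa T^\beta$. The bound $|Q|\le K|1-z|^{-\beta}$ dominates the new integrand by $K|\omega|^{-\beta}/|y+i\omega|$. In the limit,
$$y^{-\beta}\le\frac1\pi\int_{\mathbb R}\frac{|\mathbf q(i\omega)|}{|y+i\omega|}\,d\omega\qquad(y>0).\tag{B.4}$$

Suppose $g(0)=0$. Then $|g(t)|\le K\sqrt t$, so $\hat g(y)\le Ky^{-3/2}$. The function $\hat g/\mathbf q$ is nonzero, and it is positive real as a limit of rescaled propagators. By Harnack's inequality it is at least $1/(Ky)$ for $y\ge1$. Hence $\mathbf q(y)\le Ky^{-1/2}$ for $y\ge1$. The same bound holds for $y\le1$, because $\mathbf q(y)\le y^{-\beta}$.

Since $\mathbf c>0$ on $(0,\infty)$, we get $|\mathbf q(i\omega)|\le\sqrt2\,\mathbf q(|\omega|)\le K|\omega|^{-1/2}$. Now (B.4) gives $y^{-\beta}\le Ky^{-1/2}$ for all $y>0$, which contradicts $\beta<1/2$. ∎

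## C Proof of Theorem 2

**i) The functional.** For $X=(1-xz)^{-1}$, the weight $w_X$ is the Poisson kernel at $x$ divided by $1-x$. For $X=z^k$, it is the Dirichlet kernel $\sum_{|j|\le k}z^j$, whose $L^1$ norm is $O(\log(2+k))$. So $w_N$ is the sum of a nonnegative function and an integrable one, and
$$\mathcal E_\lambda(J)=\int\frac{1-J(x)}{1-x}\,\nu(dx)+\big(\Pi_{1-J}(D+\lambda)\big)(1).\tag{C.1}$$

**ii) Separation of scales.** Under (LM), slow frequencies contribute an amount of order $P_0T^\beta$ to $F$, while the propagator at fixed lags is decided at order $P_0$. We cancel the slow contribution with a comparison function built from the equilibrium itself.

Let $b$ be the outer function with $b_0>0$ and $|b|^2=1-|a\chi|^2$. Its modulus dominates $|c|$ and $|\chi^\perp|$ on the circle. Therefore
$$1\ge b(x)\ge\max\big(|c(x)|,\chi^\perp(x)\big),\qquad0\le x<1 .\tag{C.2}$$
Where $W>0$ we have $|b|^2-|c|^2=|a\chi^\perp|^2$. Put $e=\int W|a\chi^\perp|^2$. For $J\in\mathcal S$, (A.1) gives
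$$\langle M,P(c-bJ)\rangle=\tfrac12\int W\big(|c-bJ|^2+|c|^2-|bJ|^2\big)\ge\tfrac12\int W|c-bJ|^2-\tfrac e2 .$$
Equivalently,
$$\langle M,P(b-c)\rangle+\tfrac12\int W|c-bJ|^2\le\langle M,Pb(1-J)\rangle+\tfrac e2 .\tag{C.3}$$

We claim that
$$e\le K\ell^{1/2+\beta}/T.\tag{C.4}$$
Indeed, $|\chi|^2=\frac{1-\rho}{1+\rho}\sum_{j\in\mathbb Z}\rho^{|j|}z^j=\mathbb E\cos(Z\theta)$ for a random integer $Z\ge0$ with $\mathbb EZ\le\ell$. By (A.1), $\int W|a|^2\bar z^j=\langle\mathsf B^jP,Q\rangle$. Hence $e=\mathbb E\langle P-\mathsf B^ZP,Q\rangle$.

For $j\ge1$, (A.7) shows that $P-\mathsf B^jP$ has $\ell^2$ norm at most $Kj/T$ and $\ell^\infty$ norm at most $K\sqrt j/T$. Splitting the first term of (A.8) at lag $j$, we can write $Q$ as a sequence of $\ell^1$ norm at most $Kj^\beta$ plus a sequence of $\ell^2$ norm at most $Kj^{\beta-1/2}$. So $|\langle P-\mathsf B^jP,Q\rangle|\le Kj^{1/2+\beta}/T$. Jensen's inequality gives (C.4).

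**iii) Passage to the limit.** Work along a subsequence as in B.1, with $\ell=T^{1/4}$. By Theorem 1, $P_0\sim\sigma/\sqrt T$, so $e/P_0\to0$. By (C.2), $b\to1$. By (A.7),
$$(1-z)P/P_0\to1\ \text{in }H^2,\qquad0<P(x)/P_0\le K/(1-x).\tag{C.5}$$
Consequently $W/P_0\to w_{Q^\infty}$ in $L^1$ on closed arcs avoiding $1$, and $w_{Q^\infty}\ge0$.

Divide (C.3) by $P_0$ and use
$$\langle M,P\phi\rangle=\int P\phi\,d\nu+\langle P,\Pi_\phi(D+\lambda)\rangle.\tag{C.6}$$
The terms containing $D+\lambda$ converge, by compactness in $\ell^1$ and because $P_k/P_0\to1$ boundedly. On the left, Fatou's lemma applies to the $\nu$-integral since $b-c\ge0$ on $[0,1)$, and the quadratic term is weakly lower semicontinuous. On the right, dominated convergence applies whenever $\mathcal E_{\lambda^\infty}(J)<\infty$. By (C.1), we obtain
$$\mathcal E_{\lambda^\infty}(c^\infty)+\tfrac12\int w_{Q^\infty}|c^\infty-J|^2\le\mathcal E_{\lambda^\infty}(J)\qquad(J\in\mathcal S).\tag{C.7}$$
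The identity $c_0Q_0=N_0$ passes to the limit, so (6) holds.

Finally, $P/\bar P\to-\bar z$ in measure by (C.5). So (A.2) becomes
$$M^\infty=\big[(Q^\infty-\bar z\,\overline{Q^\infty})\,c^\infty\big]_+=\big[(1-\bar z)\,w_{Q^\infty}\,c^\infty\big]_+ .\tag{C.8}$$

**iv) Uniqueness.** In this step we drop the superscript $\infty$. Let $(\lambda',c')$ be any solution of (6), with $Q'=\Pi_{c'}(N+\lambda')$. Apply (C.7) with $J=c'$ and use the minimality of $c'$ for $\mathcal E_{\lambda'}$:
$$\tfrac12\int w_Q|c-c'|^2\le(\lambda'-\lambda)(c'_0-c_0)=:X .$$
Put $u_1=Q_0-Q_0'$ and $u_2=(\lambda'-\lambda)c_0'$. Then $u_1+u_2=\langle M,c-c'\rangle$. Since $c_0Q_0=c_0'Q_0'$, we also have $u_1u_2=Q_0X$. Note that $\int w_Q|1-z|^2=2Q_0>0$. By (C.8) and the Cauchy–Schwarz inequality,
$$(u_1+u_2)^2\le\int w_Q|1-z|^2|c|^2\int w_Q|c-c'|^2\le4Q_0X=4u_1u_2 .$$
As $4u_1u_2\le(u_1+u_2)^2$, equality holds throughout and $u_1=u_2$.

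Equality in Cauchy–Schwarz means that $c-c'=\tau(1-\bar z)c$ on $\{w_Q>0\}$ for a constant $\tau$. This set has positive measure, so $z(c-c')=\tau(z-1)c$ in the disc. Evaluating at $0$ gives $\tau=0$. Hence $c'=c$, then $u_1=u_2=0$, and so $\lambda'=\lambda$.

**v) Conclusion.** The limit does not depend on the subsequence, so the whole family converges. By Hurwitz's theorem $Q^\infty$ has no zeros in the disc. By (C.5), $G/P_0\to G^\infty$ locally uniformly. The coefficients therefore converge, and $G^\infty$ is positive real.

If (a) holds, then $w_N\ge0$, so $(0,1)$ solves (6) and $Q^\infty=N$. This gives (b) and (c). It also gives (d), because
$$\operatorname{Var}(q_t^{\rm IT})=\|Q\|^2-2\langle N,Qc\rangle+\|N\|^2\to0 .$$
Conversely, each of (b) and (d) implies (c). Under (c), the outer functions $Q^\infty$ and $N$ are positive multiples of each other, which gives (a). ∎

## D Proof of Theorem 3

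**i) The transfer function at scale $t$.** Let $t\to\infty$ with $t/T\to0$. We show that for each $y>0$,
$$G(z_t(y))\sim\kappa^{-1}P_0\,(t/y)^{1-\beta}.\tag{D.1}$$
By (A.7), $|(1-x)P(x)-P_0|\le K/(T\sqrt{1-x})$, so $P(z_t(y))\sim P_0t/y$. It remains to show that $Q(z_t(y))\sim\kappa(t/y)^\beta$. Under (SM) this follows from $Q\to Q^\infty$ in $\ell^1$.

Under (LM), apply (C.3) with $J=1$ and $\ell=\sqrt{tT}$. By (C.4) and (C.6),
$$0\le\int P\,(b-c)\,d\nu\le KP_0\big(1+t^\beta(t/T)^{1/4-\beta/2}\big)=o(P_0t^\beta).$$
Fix $R>1$ and let $I_R=\{x:1/(Rt)\le1-x\le R/t\}$. On $I_R$ we eventually have $P\ge P_0t/(2R)$, and $b\to1$ uniformly by (C.2). Also $\nu(I_R)=O(t^{\beta-1})$. Hence
$$\int_{I_R}(1-c)\,d\nu=o(t^{\beta-1}).$$
Estimating the complement of $I_R$ by (A.9), we get
$$0\le\int\frac{1-c(x)}{1-xz_t(y)}\,\nu(dx)\le o(t^\beta)+K_y\,t^\beta\big(R^{\beta-1}+R^{-\beta}\big).$$
Since $R$ is arbitrary, the integral is $o(t^\beta)$. By (A.8) and (A.9), $Q(z_t(y))\sim\kappa(t/y)^\beta$, which proves (D.1).

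**ii) From the transfer function to the cost.** Let $\mathcal P_x(z)=(1-x^2)/|1-xz|^2$. By Herglotz's theorem there is a symmetric positive measure $\varrho$ on the circle with
$$G(x)=\int\mathcal P_x\,d\varrho,\qquad\mathcal C_T(t)=\int\Big|\frac{1-z^t}{1-z}\Big|^2d\varrho .$$
Use $z=z_t(i\omega)$ to transport $\kappa P_0^{-1}t^{\beta-1}\mathcal P_{z_t(1)}\,\varrho$ to a measure $m_T$ on $\mathbb R\cup\{\infty\}$. Then (D.1) reads
$$\int\frac{y(1+\omega^2)}{y^2+\omega^2}\,m_T(d\omega)\to y^{\beta-1}.$$
By uniqueness of the Herglotz representation, $m_T$ converges weakly to the measure $m$ representing $s^{\beta-1}$. This measure has no mass at $\infty$. Moreover,
$$\frac{\kappa\,\mathcal C_T(t)}{P_0\,t^{2-\beta}}=\int|1-z_t(i\omega)^t|^2\,\frac{1+\omega^2}{2\omega^2}\,m_T(d\omega).$$
The integrand is uniformly bounded, since $|1-z_t(i\omega)^t|\le\min(2,|\omega|)$, and it converges locally uniformly on $\mathbb R$. So the right side tends to a constant that depends only on $\beta$.

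To identify the constant, apply the same argument to the positive real kernel $(1-z)^{\beta-1}$. Its cost is the coefficient of $z^{t-1}$ in $(1-z)^{\beta-3}$, which is asymptotic to $t^{2-\beta}/\Gamma(3-\beta)$. Together with $P_0\sim\sigma/\sqrt T$, this proves (7).

**iii) The case $D=0$.** Here $w_N\ge0$, so $G^\infty=G^{\rm cl}$ by Theorem 2. The moment sequence $N_k$ is log-convex. By Kaluza's theorem [18], all coefficients of $1/N$ after the first are then nonpositive. Their partial sums $G_k^\infty$ therefore decrease to $1/N(1^-)=0$. Since $G^\infty(x)\sim\kappa^{-1}(1-x)^{\beta-1}$ as $x\to1$, Karamata's theorem for monotone coefficients [17, §1.7] gives $G_k^\infty\sim k^{-\beta}/(\kappa\,\Gamma(1-\beta))$. ∎
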